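\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\BR}{B_R^d}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\ReLU}{ReLU}

\title{Implicit Hypersurface Approximation in Deep ReLU Networks\\
by a Partition of Unity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Vallin, Larsson and Larson on decision
boundaries of narrow ReLU networks. The theorem says that the graph of a
$C^2$-function over a ball of radius $R$ in $\IR^d$ is approximated, with an
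error of order $(d-1)R^{3/2}\delta^{1/2}$, by the zero contour of a network of
width $d+1$ and depth of order $d(32R/\delta)^{(d+1)/2}$. In our network one
unit holds a running maximum of affine functions, and a second unit forms a
linear combination of its successive values. When the affine functions cycle
through tangent planes of a slowly rising paraboloid, second differences of
these values are a partition of unity with small supports. The theorem follows
by sampling the function once in each support. The proof is self-contained,
needs at most $(9R/\delta)^{(d+1)/2}$ layers, and extends to uniformly
continuous functions.
\end{abstract}

\section{Introduction}

A neural network used as a binary classifier is judged by its sign, and hence
by the position of its zero contour. This makes it natural to ask which
hypersurfaces a given architecture can approximate by zero contours. The
question is delicate for ReLU networks that are no wider than their input,
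since these are not universal approximators of functions \cite{HS}. Vallin,
Larsson and Larson \cite{VLL} proved that the zero contours of such networks
nevertheless approximate the graph of any function on a ball with bounded,
continuous second derivatives, and they bounded the depth required.

\paragraph{Contributions.} We reprove this theorem by an elementary argument
with two ingredients, and obtain somewhat more.
\begin{itemize}
\item A network of width $d+1$ can have as its zero contour the graph of any
linear combination of the running maxima
$\max(x_d,\ell_1,\dots,\ell_j)$, where the $\ell_i$ are affine functions of
$x_1,\dots,x_{d-1}$.

\item For an explicit sequence $\ell_i$, which does not depend on the function
to be approximated, these linear combinations include a fine partition of unity
on the ball. This is the new step.

\item If the second-order partial derivatives of the function are bounded by
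$D$, the resulting network satisfies
\begin{align}
\text{error}\le 10\,dD\,R^{3/2}\delta^{1/2},
\qquad
\text{depth}\le\Bigl(\frac{9R}{\delta}\Bigr)^{\frac{d+1}{2}}.
\end{align}
Smoothness is used only to bound a Lipschitz constant.
\end{itemize}

\paragraph{Related Works.} The closest work is \cite{VLL}. There, layers are
interpreted as projections onto polyhedral cones, following \cite{VLLgeom}, and
the graph is projected onto a nested sequence of polytopes along directions
given by the gradient of the function. The proof estimates the error of each
projection, bounds the length of the path that a point travels, controls the
radii of the polytopes, sums the errors, and recovers the zero contour as an
iterated preimage. None of these steps is needed below, because the network and
its zero contour are given by explicit formulas. We do retain the idea of
sweeping the domain by caps of width about $h$ and height about $h^2$, placed
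along a net. This geometry accounts for the exponent $d+1$, and it occurs
earlier in the work of Hanin and Sellke \cite{HS}.

In \cite{HS} it is shown that $n+1$ is the least width at which ReLU networks
approximate all continuous real functions of $n$ variables uniformly on a cube.
Our input $(x,y)$ has $d+1$ variables, so applying that result to $\phi(x)-y$
gives width $d+2$. Hwang \cite{Hwang} approximates $C^2$-diffeomorphisms of
$\IR^n$, which include shears, by leaky-ReLU networks of width $n$, but again
uses an additional unit for ReLU. Recent bounds on the depth and weights of
networks with one additional unit, with the error measured in $L^p$, are given
by Hern\'andez and Zuazua \cite{HZ}.

Several of our devices are known. Carrying the input through the layers while
one unit computes a running maximum is taken from Hanin \cite{Hanin} and
\cite{HS}. Reserving a unit for a running sum appears in \cite{Hanin} and in
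the register model of Kidger and Lyons \cite{KL}. That the highest of several
tangent planes to a paraboloid identifies the nearest point of a set is the
classical lifting of Voronoi diagrams \cite{ES}. Partitions of unity are a
standard tool for wider ReLU networks, see Yarotsky \cite{Yarotsky}.

\paragraph{Outline.} Section~\ref{sec:problem} states the theorem.
Section~\ref{sec:layers} builds the network, and Section~\ref{sec:partition}
builds the partition of unity. The two are combined in
Section~\ref{sec:boundary}, and Section~\ref{sec:conclusions} concludes.

\section{Approximation Problem}
\label{sec:problem}

We write $|\cdot|$ for the Euclidean norm, $\BR=\{x\in\IR^d:|x|<R\}$, and
$B=B_1^d$.

\begin{definition}[Target Hypersurface]
\label{def:target}
The target is the graph $\Gamma_\phi=\{(x,\phi(x)):x\in\BR\}$ of a function
$\phi\in C^2(\BR)$ such that $|\partial_i\partial_k\phi|\le D$ for all $i,k$
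and some $D>0$.
\end{definition}

\begin{definition}[Network and Decision Boundary]
A \emph{layer} is an affine map $\IR^{d+1}\to\IR^{d+1}$ followed by
$\ReLU(u)=\max(u,0)$ in each coordinate. A \emph{ReLU network} $F$ of width
$d+1$ and depth $n$ is a composition of $n$ layers followed by a real-valued
affine function. Its \emph{decision boundary} is
\begin{align}
\boxed{\Gamma=\{(x,y)\in\BR\times\IR: F(x,y)=0\}}
\end{align}
\end{definition}

\subsection{Main Result}

The following is the main theorem of \cite[Section~5]{VLL}. The assumption
$d\ge2$ is made in \cite[Section~4.1]{VLL}.

\begin{thm}[Vallin--Larsson--Larson]
\label{thm:VLL}
Let $d\ge2$, let $\phi$ be as in Definition~\ref{def:target}, and let
$0<\delta\le R(1-2^{-1/2})$. Some ReLU network of width $d+1$ and depth at most
$Cd(32R/\delta)^{(d+1)/2}$ has as its decision boundary the graph of a
continuous piecewise linear function $\hat\phi:\BR\to\IR$ with
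\begin{align}
\boxed{\sup_{\BR}|\phi-\hat\phi|\le C_5(d-1)R^{3/2}\delta^{1/2}}
\end{align}
Here $C$ is an absolute constant and $C_5$ depends only on $D$.
\end{thm}

We prove a stronger statement, Theorem~\ref{thm:main}, which gives $C=1$ and
$C_5=20D$ and determines the sign of the network on all of $\BR\times\IR$.

\subsection{Proof Outline}

We scale to the unit ball and split each point as $x=(w,z)$, with
$w\in\IR^{d-1}$ and $z\in\IR$.
\begin{itemize}
\item In Section~\ref{sec:layers}, $d-1$ units store $w$. One unit starts at
$z$ and is raised to $\ell_j(w)$ at step $j$ if it lies below that value. The
last unit starts at $y$ and subtracts multiples of the successive values $z_j$.

\item In Section~\ref{sec:partition} we choose the $\ell_j$ so that the
increment $z_j-z_{j-1}$ vanishes outside a thin column below the plane
$z=\ell_j(w)$, and so that the increment $m$ steps earlier is the same function
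shifted slightly downwards. The two cancel except near the top of the column,
leaving a small bump. The sum of the bumps telescopes to a constant.

\item In Section~\ref{sec:boundary} we weight each bump by a sampled function
value.
\end{itemize}

\subsection{Application to Binary Classification}

Suppose that $\phi>\varepsilon$ on one class of points in $\BR$ and
$\phi<-\varepsilon$ on the other. For the network in Theorem~\ref{thm:main},
$F(x,0)$ has the sign of $\hat\phi(x)$. It therefore separates the classes as
soon as $10\,dD\,R^{3/2}\delta^{1/2}\le\varepsilon$.

\section{Running Maxima in ReLU Layers}
\label{sec:layers}

Given affine functions $\ell_1,\dots,\ell_N:\IR^{d-1}\to\IR$, define continuous
piecewise linear functions of $x=(w,z)\in B$ by
\begin{align}
\label{eq:running}
\boxed{z_0=z,\qquad z_j=\max\bigl(z_{j-1},\ell_j(w)\bigr),\quad 1\le j\le N}
\end{align}

\begin{lem}[Realization]
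\label{lem:network}
Let $f=\sum_{j=0}^N c_jz_j$ with $c_j\in\IR$, and let $a:\IR^d\to\IR$ be
affine. There is a ReLU network $F$ of width $d+1$ and depth $N+1$ such that
\begin{align}
\sgn F(x,y)=\sgn\bigl(a(x)+f(x)-y\bigr)
\qquad\text{for all }(x,y)\in B\times\IR.
\end{align}
\end{lem}

\begin{proof}
Choose a constant $K$ that exceeds $|f|$ and every $|c_jz_j|$ on $B$. Then
\begin{align}
s_0=\ReLU\bigl(y-a(x)+K\bigr),\qquad s_j=s_{j-1}+K-c_{j-1}z_{j-1}
\end{align}
are non-negative on $B\times\IR$. So are $z+1$ and the entries of
$w+\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. Hence one layer maps $(x,y)$ to
$v_0=(w+\mathbf 1,\,z+1,\,s_0)$. For $1\le j\le N$ put
\begin{align}
v_j=\bigl(w+\mathbf 1,\ z_j-\ell_j(w),\ s_j\bigr)
=\ReLU\bigl(w+\mathbf 1,\ z_{j-1}-\ell_j(w),\ s_{j-1}+K-c_{j-1}z_{j-1}\bigr).
\end{align}
For each $0\le j\le N$, the triple $(w,z_j,s_j)$ is an affine function of
$v_j$. Thus one layer maps $v_{j-1}$ to $v_j$, and we may take as output
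\begin{align}
F=c_Nz_N-s_N+(N+1)K=f+K-s_0=\min\bigl(a+f-y,\ f+K\bigr).
\end{align}
Since $f+K>0$, this has the sign of $a+f-y$.
\end{proof}

\section{A Partition of Unity}
\label{sec:partition}

\paragraph{Construction.} Fix $0<h\le1$. Choose points
$p_1,\dots,p_m\in\IR^{d-1}$, with
\begin{align}
\label{eq:net}
m\le(3/h)^{d-1},
\end{align}
such that every $w$ with $|w|<1$ is within distance $h$ of one of them. The
usual volume argument for this is recalled in Appendix~\ref{app:net}. Extend
the list to all $j\in\IZ$ by $p_{j+m}=p_j$, and set
\begin{align}
\label{eq:planes}
\boxed{t_j=-2+\frac{jh^2}{m},\qquad \ell_j(w)=t_j+|w|^2-|w-p_j|^2}
\end{align}
The quadratic terms cancel, so $\ell_j$ is affine. Its graph is the tangent
plane at $p_j$ to the paraboloid $z=t_j+|w|^2$. We use $\ell_1,\dots,\ell_N$ in
\eqref{eq:running}, where $N=\lceil 6m/h^2\rceil$. By \eqref{eq:net},
\begin{align}
\label{eq:depth}
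N+1\le 8m/h^2\le(3/h)^{d+1}.
\end{align}

\begin{prop}[Partition of Unity]
\label{prop:partition}
The linear span of $z_0,\dots,z_N$ contains functions $\chi_1,\dots,\chi_N$
such that, on $B$,
\begin{align}
\boxed{\chi_j\ge0,\qquad \sum_{j=1}^N\chi_j=1}
\end{align}
and any two points of $B$ at which the same $\chi_j$ is positive are at
distance at most $10h$.
\end{prop}

\begin{proof}
For $j\in\IZ$ let $g_j=\max_{i\le j}\ell_i$. Since $\ell_{i-m}=\ell_i-h^2$, the
maximum is attained and $g_{j-m}=g_j-h^2$. For $|w|<1$ we have
\begin{align}
\label{eq:sandwich}
t_j+|w|^2-2h^2\le g_{j-1}(w)\le g_j(w)\le t_j+|w|^2.
\end{align}
The last two inequalities are immediate. For the first, some
$i\in\{j-m,\dots,j-1\}$ has $|w-p_i|\le h$, and it also has $t_i\ge t_j-h^2$.

\emph{Definition of $\chi_j$.} If $j\le0$, then $g_j(w)<-1<z$ on $B$ by
\eqref{eq:sandwich}. Setting $z_j=z$ for $j<0$, we therefore have
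$z_j=\max(z,g_j(w))$ for all $j\le N$. From $g_{j-m}=g_j-h^2$ we get
\begin{align}
\label{eq:ramp}
H_j:=\frac{z_j-z_{j-m}}{h^2}=\sigma\Bigl(\frac{g_j(w)-z}{h^2}\Bigr),
\qquad \sigma(u)=\ReLU(u)-\ReLU(u-1).
\end{align}
The function $\sigma$ is non-decreasing, equals $0$ for $u\le0$, and equals $1$
for $u\ge1$. As $t_N\ge4$, \eqref{eq:sandwich} gives
$g_N(w)-z\ge3-2h^2\ge h^2$. Hence
\begin{align}
0=H_0\le H_1\le\dots\le H_N=1\qquad\text{on }B.
\end{align}
The functions $\chi_j=H_j-H_{j-1}$ are thus non-negative, sum to $1$, and lie
in the span of $z_0,\dots,z_N$.

\emph{Size of the supports.} Suppose that $\chi_j(w,z)>0$. Then $H_j>H_{j-1}$,
$H_j>0$ and $H_{j-1}<1$ at this point, so \eqref{eq:ramp} yields
\begin{align}
g_j(w)>g_{j-1}(w),\qquad g_{j-1}(w)-h^2<z<g_j(w).
\end{align}
The first inequality forces $g_j(w)=\ell_j(w)$. By \eqref{eq:planes} and
\eqref{eq:sandwich} it follows that
\begin{align}
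|w-p_j|^2\le2h^2,\qquad t_j-3h^2<z-|w|^2<t_j.
\end{align}
Two such points $(w,z),(w',z')\in B$ therefore satisfy
$|w-w'|\le2\sqrt2\,h\le3h$ and
\begin{align}
|z-z'|\le\bigl||w|^2-|w'|^2\bigr|+3h^2\le2|w-w'|+3h^2\le9h.
\end{align}
Their distance is at most $\sqrt{90}\,h\le10h$.
\end{proof}

\section{Decision Boundary}
\label{sec:boundary}

\begin{thm}[Explicit Error Estimate]
\label{thm:main}
Let $\phi$ be as in Definition~\ref{def:target} and let $0<\delta\le R$. There
are a continuous piecewise linear function $\hat\phi:\BR\to\IR$ and a ReLU
network $F$ of width $d+1$ and depth at most $(9R/\delta)^{(d+1)/2}$ such that
\begin{align}
\label{eq:sign}
\sgn F(x,y)=\sgn\bigl(\hat\phi(x)-y\bigr)
\qquad\text{for all }(x,y)\in\BR\times\IR
\end{align}
and
\begin{align}
\label{eq:error}
\boxed{\sup_{\BR}|\phi-\hat\phi|\le10\,dD\,R^{3/2}\delta^{1/2}}
\end{align}
\end{thm}

\begin{proof}
Put $h=(\delta/R)^{1/2}$. The claimed depth is $(3/h)^{d+1}$ and the claimed
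error is $10\,dDR^2h$. Passing to $x\mapsto\phi(Rx)$ replaces $D$ by $DR^2$,
and the scaling of $x$ can be absorbed in the first layer. We may thus assume
that $R=1$.

Let $a(x)=\phi(0)+\nabla\phi(0)\cdot x$ and $\psi=\phi-a$. The Hessian of
$\psi$ has operator norm at most $dD$, and $\nabla\psi(0)=0$. Hence
$|\nabla\psi|\le dD$ on $B$, and $\psi$ is $dD$-Lipschitz.

Take the functions $\chi_j$ from Proposition~\ref{prop:partition} and discard
those that vanish identically on $B$. For each of the others choose
$\xi_j\in B$ with $\chi_j(\xi_j)>0$, and define
\begin{align}
\label{eq:phihat}
\boxed{\hat\phi=a+\sum_j\psi(\xi_j)\,\chi_j}
\end{align}
The sum is a linear combination of $z_0,\dots,z_N$. So $\hat\phi$ is continuous
and piecewise linear, and Lemma~\ref{lem:network} gives a network satisfying
\eqref{eq:sign}, whose depth is bounded in \eqref{eq:depth}. Finally,
$|x-\xi_j|\le10h$ whenever $\chi_j(x)>0$, so for every $x\in B$
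\[
|\phi(x)-\hat\phi(x)|
\le\sum_j\chi_j(x)\,|\psi(x)-\psi(\xi_j)|\le10\,dD\,h.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:VLL}]
By \eqref{eq:sign}, the decision boundary of $F$ is exactly the graph of
$\hat\phi$. The depth bound holds with $C=1$. Since $d\le2(d-1)$ for $d\ge2$,
the error bound holds with $C_5=20D$.
\end{proof}

\begin{cor}[Depth for a Given Tolerance]
For every $\varepsilon>0$ there is a ReLU network $F$ of width $d+1$ and depth
at most $\max(3,\,30\,dDR^2/\varepsilon)^{d+1}$ such that
$\sgn F(x,y)=\sgn(\phi(x)-y)$ for all $(x,y)\in\BR\times\IR$ with
$|\phi(x)-y|>\varepsilon$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\delta=Rh^2$ and
$h=\min\bigl(1,\varepsilon/(10\,dDR^2)\bigr)$.
\end{proof}

\begin{rem}[Dependence on the Dimension]
If $D$ bounds the operator norm of the Hessian, the same proof gives
\eqref{eq:error} without the factor $d$. Theorem~\ref{thm:main} also holds for
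$d=1$, where $w$ is absent and $m=1$.
\end{rem}

\begin{rem}[Continuous Functions]
\label{rem:continuous}
Suppose only that $|\phi(x)-\phi(x')|\le\omega(r)$ whenever $|x-x'|\le r$.
Taking $a=0$ in \eqref{eq:phihat} gives Theorem~\ref{thm:main} with the error
bound $\omega(10\sqrt{R\delta})$. In particular, the graph of every uniformly
continuous function on $\BR$ can be approximated to any accuracy.
\end{rem}

\section{Conclusions}
\label{sec:conclusions}

We have derived the theorem of \cite{VLL} from the fact that the running maxima
\eqref{eq:running} span a space containing a fine partition of unity. The
approximation is then a convex combination of nearby samples, so no error has
to be followed through the layers. The argument also shows that depth of order
$\varepsilon^{-(d+1)}$ suffices for all Lipschitz functions, by
Remark~\ref{rem:continuous}. We make no claim that this depth is optimal.

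\appendix
\section{Proof of the Covering Bound}
\label{app:net}

Suppose that $m$ points of the open unit ball in $\IR^{d-1}$ have pairwise
distances greater than $h$. The balls of radius $h/2$ around them are disjoint
and lie in the ball of radius $1+h/2$ around the origin. Comparing volumes
gives $m\le(1+2/h)^{d-1}\le(3/h)^{d-1}$, which is \eqref{eq:net}. Take such a
set with $m$ as large as possible. No point can be added to it, so every point
of the unit ball is within distance $h$ of the set. \qed

\end{document}
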